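\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\begin{document}
\title{Normality from convex likelihood ratios:\\ a proof without derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kella proved that the Gaussian densities are the only positive densities $f$ on $\mathbb{R}^n$ for which all the ratios $x\mapsto f(x+y)/f(x)$ are convex. This note gives a short elementary proof, in which one telescoping sum replaces the differentiability theory of convex functions. The same sum shows that small shifts $y$ suffice, with no smoothness assumption on $f$.
\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 62E10, 62H05.

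\section{Introduction}
The normal law can be singled out by a wide range of properties; see, {\em e.g.,} \cite{klr73,ley20}. This note concerns one found by Jacobovic and Kella \cite{jk22}: if all likelihood ratios in the location family of a positive density are convex, then the density is Gaussian. They were led to it by asking how far an argument of Jacobovic \cite{j22} for the inadmissibility of Moran's single-split test \cite{m73} extends beyond normal data.

The difficulty is that the density $f$ is not assumed to be smooth. The proof in \cite{jk22}, the only one known to us, therefore first shows that $1/f$ is continuously differentiable. It establishes the continuity of the directional derivatives and then applies two theorems on the differentiability of convex functions \cite[Theorems 25.2 and 25.5]{r97}. After that, $\nabla\log f$ is shown to be affine and is integrated.

The proof below needs none of these steps. Cutting a shift into many small ones exhibits each log-likelihood ratio as a limit of convex functions. Reversing the shift shows that it is also concave, hence affine, and the rest is algebra. The only regularity used comes from the monotonicity of the chord slopes of a convex function of one variable.

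Several ingredients are borrowed. The easy implications of Theorem~\ref{t1}, the reversal of the shift and the observation that $1/f$ is convex are from \cite{jk22}, where limits of convex ratios are also used, in the form of difference quotients. Approximating $\log\prod r_k$ by $\sum(r_k-1)$ is a standard device, familiar from product integration \cite{gj90}. The final algebra is the quadratic case of Fr\'echet's description of polynomials by their differences \cite{f09}. What is new is the direct passage from convexity to log-convexity in Lemma~\ref{l1}, and its extension in Remark~\ref{local}.

\section{Main results}
For a function $f:\mathbb{R}^n\to(0,\infty)$ write
\[
u(x)=\log f(x),\qquad h_y(x)=\frac{f(x+y)}{f(x)}\,.
\]

\begin{lemma}\label{l1}
Suppose that $u$ is Lipschitz on each line segment. If every $h_y$ is convex, then every $\log h_y$ is convex.
\end{lemma}

\begin{proof}
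Fix $y$. For integers $1\le k\le m$ put
\[
d_k(x)=u\left(x+\tfrac{k}{m}y\right)-u\left(x+\tfrac{k-1}{m}y\right).
\]
Each $e^{d_k}$ is a translate of $h_{y/m}$, so it is convex. For fixed $x$ we have $d_k(x)=O(1/m)$, and thus $e^{d_k(x)}-1=d_k(x)+O(1/m^2)$, uniformly in $k$. The $d_k(x)$ add up to $\log h_y(x)$, so
\begin{equation}\label{sum}
\log h_y(x)=\lim_{m\to\infty}\sum_{k=1}^m\left(e^{d_k(x)}-1\right).
\end{equation}
This is a pointwise limit of convex functions and is therefore convex.
\end{proof}

We can now prove Theorem 1 of \cite{jk22}.

\begin{theorem}[Jacobovic and Kella]\label{t1}
For a Borel probability density $f:\mathbb{R}^n\to(0,\infty)$, each of the following conditions implies the others.
\begin{description}
\item{\rm(i)} Every $h_y$ is convex.
\item{\rm(ii)} Every $\log h_y$ is convex.
\item{\rm(iii)} Every $\log h_y$ is concave.
\item{\rm(iv)} $f$ is a normal density with positive definite covariance matrix.
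\end{description}
\end{theorem}

\begin{proof}
\begin{description}
\item{(iv)$\Rightarrow$(iii)} Since $u$ is quadratic, $\log h_y$ is affine.

\item{(iii)$\Leftrightarrow$(ii)} Use $\log h_y(x)=-\log h_{-y}(x+y)$.

\item{(ii)$\Rightarrow$(i)} The exponential function is convex and increasing.

\item{(i)$\Rightarrow$(iv)} The function $1/f(x)=\int h_y(x)\,{\rm d}y$ is convex. It is thus Lipschitz on each segment, because its chord slopes there lie between those over two adjoining segments of the same line. Being positive, it has a positive minimum on the segment, so $u=-\log(1/f)$ is Lipschitz there too. Lemma~\ref{l1} now gives (ii), and with it (iii). Hence every $\log h_y$ is affine, and
\begin{equation}\label{B}
B(x,y):=\log h_y(x)-\log h_y(0)=u(x+y)-u(x)-u(y)+u(0)
\end{equation}
is linear in $x$. It is also symmetric in $x$ and $y$, so $B(x,y)=-x^TAy$ for a symmetric matrix $A$.

By (\ref{B}), the function $\ell(x)=u(x)-u(0)+\frac12x^TAx$ satisfies $\ell(x+y)=\ell(x)+\ell(y)$. Therefore $\ell(tx)=t\ell(x)$ for rational $t$, and for all real $t$ by continuity on segments. So $\ell(x)=b^Tx$ for some $b\in\mathbb{R}^n$, that is,
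\[
f(x)=f(0)\exp\left(-\tfrac12x^TAx+b^Tx\right).
\]
In an orthonormal eigenbasis of $A$, the integral of $f/f(0)$ is a product of factors $\int_{\mathbb{R}}e^{-\lambda t^2/2+\beta t}\,{\rm d}t$, one for each eigenvalue $\lambda$. Such a factor is positive, and it is finite only if $\lambda>0$. Thus $A$ is positive definite and $f$ is the $N(A^{-1}b,A^{-1})$ density.
\end{description}
\end{proof}

\section{Some discussion}
The remarks below are not needed for Theorem~\ref{t1}. They show that the same sum works under weaker hypotheses.

\begin{remark}\label{local}{\rm
Remark 2 of \cite{jk22} points out that, for differentiable $f$, condition (i) is needed only for $y$ near the origin. This is true without differentiability.

Indeed, let $\epsilon>0$ and suppose that $h_y$ is convex whenever $\|y\|<\epsilon$. For these $y$, the chord slope argument shows that $\log h_y$ is Lipschitz on segments. The same then holds for every $y$, since $\log h_y$ is a sum of $m$ translates of $\log h_{y/m}$. By the symmetry of (\ref{B}), $B(x,\cdot)$ is Lipschitz on segments for each $x$. For fixed $x$ and $y$, the quantities
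\[
d_k(x)-d_k(0)=B\left(x,\tfrac{k}{m}y\right)-B\left(x,\tfrac{k-1}{m}y\right)
\]
are therefore $O(1/m)$ uniformly in $k$, and they add up to $B(x,y)$. As in (\ref{sum}),
\[
B(x,y)=\lim_{m\to\infty}\sum_{k=1}^m\left(e^{d_k(x)-d_k(0)}-1\right).
\]
Each term is convex in $x$ once $m>\|y\|/\epsilon$. Hence (ii) holds, and the density $f$ is normal by Theorem~\ref{t1}.

Large shifts alone are not enough: by Remark 4 of \cite{jk22}, the density proportional to $e^{-x^4}$ has convex $h_y$ for all $|y|\ge\sqrt6$.
}\end{remark}

\begin{remark}{\rm
The derivation of (ii) in Remark~\ref{local} uses neither integrability nor measurability of $f$, and neither does the passage from (ii) to the additivity of $\ell$. Consequently, any function $f:\mathbb{R}^n\to(0,\infty)$ whose ratios $h_y$ are convex for all $y$ near the origin has the form
\[
f(x)=f(0)\exp\left(-\tfrac12x^TAx+\ell(x)\right),
\]
with $A$ symmetric and $\ell$ additive, possibly discontinuous. Conversely, every $\log h_y$ is affine for such an $f$. Thus the assumption that $f$ is a density is needed only to make $\ell$ linear and $A$ positive definite, and to fix $f(0)$.
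}\end{remark}

\begin{thebibliography}{9}

\bibitem{f09} Fr\'echet, M. (1909). Une d\'efinition fonctionnelle des polyn\^omes. {\em Nouvelles Annales de Math\'ematiques} (4), {\bf 9}, 145--162.

\bibitem{gj90} Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. {\em Annals of Statistics}, {\bf 18}, 1501--1555.

\bibitem{j22} Jacobovic, R. (2022). Simple sufficient condition for inadmissibility of Moran's single-split test. {\em Electronic Journal of Statistics}, {\bf 16}, 3036--3059.

\bibitem{jk22} Jacobovic, R. and Kella, O. (2022). A characterization of normality via convex likelihood ratios. {\em Statistics and Probability Letters}, {\bf 186}, 109455. arXiv:2110.14173.

\bibitem{klr73} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\em Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem{ley20} Ley, C. (2020). Gauss and the identity function -- a tale of characterizations of the normal distribution. arXiv:2003.01827.

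\bibitem{m73} Moran, P. A. P. (1973). Dividing a sample into two parts: a statistical dilemma. {\em Sankhy\=a, Series A}, {\bf 35}, 329--333.

\bibitem{r97} Rockafellar, R. T. (1997). {\em Convex Analysis}. Princeton University Press.

\end{thebibliography}
\end{document}
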